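# How Many Durations Does an Option Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that pays for each decision usually chooses how long to commit from a short menu of durations. We ask how much value a menu of size $m$ must lose, in the worst MDP, against an agent that may use every termination probability. Let $C$ be the deliberation cost and $H$ the effective horizon, and measure losses in units of $CH$. We determine, up to absolute constants, the loss of every finite set of termination probabilities that includes one-step options. For long horizons and $m\gg\log(H/C)$, the best set loses $(\pi/4+o(1))\log(H/C)/m^2$, and its termination rates must follow a $\chi^2$ distribution. Menus of fixed lengths do worse, losing $\Theta(1/m)$ for $m\le H$. Menus of general random durations do far better, losing $\exp(-\Theta(\sqrt m+m/\log H))$, and we find the constant in this exponent at high accuracy. Geometric durations are therefore a poor basis even for imitating geometric durations.

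---

Options let a reinforcement learning (RL) agent act for many steps on a single decision (Sutton et al., 1999). When decisions carry a deliberation cost (Harb et al., 2018), the right length of a commitment varies from state to state. Many methods therefore let the meta-policy choose a duration along with a behavior, from a list fixed by the designer (Sharma et al., 2017; Biedenkapp et al., 2021).

Lefebvre & Durand (2026) formalize this with the option class $\Pi\times B$, which pairs each intra-option policy with a finite set $B$ of termination probabilities. They observe that a short option can imitate a longer one by being selected again, and they bound the cost of removing the longest durations from $B$. The set $B$ itself is taken as given, and their experiments use uniform grids.

Yet the choice of $B$ matters. Each element adds $|\Pi|$ options for the meta-policy to evaluate, while each omitted duration has to be imitated. Imitating it with the next shorter duration costs an amount linear in the grid spacing, which suggests a uniform grid. To our knowledge, it has not been asked whether this is the true cost, or which menu is best.

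**Contributions** We introduce the *menu loss*, the worst-case value lost by a finite menu against the continuum of termination probabilities, and reduce it to a problem about real sequences. We then characterize the loss of sets of termination probabilities and identify the optimal ones. Finally, we allow other duration distributions. With $\Lambda=\log(2H/C)$, the results are as follows.

| Durations on the menu | Best loss with $m$ durations, in units of $CH$ |
|---|---|
| Fixed lengths ($m\le H$) | $\Theta(1/m)$ |
| Geometric | $\Theta(\min\{1/m,\ \Lambda/m^2\})$ |
| Any distribution | $\exp(-\Theta(\sqrt m+m/\log H))$ |

The upper bounds hold for all finite MDPs and intra-option policies. The lower bounds need only two actions and action-repetition options.

## 1. Background

We work with finite MDPs with rewards $R\in[0,1]$ and discount $\gamma\in[1/2,1)$. Initiating an option costs $C\in(0,1/2]$. Set
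$$H=\frac1{1-\gamma},\qquad K=\frac{2H}{C}\ge 8,\qquad \Lambda=\log K>2 .$$
The symbols $\gtrsim$ and $\Theta$ hide absolute constants.

**Options** A *clock* is a probability law $\nu$ on $\{1,2,\dots,\infty\}$, and a *menu* $\mathcal N$ is a set of clocks. Given a finite set $\Pi$ of intra-option policies, the option $(\pi_o,\nu)\in\Pi\times\mathcal N$ can be initiated anywhere. It follows $\pi_o$ for an independently drawn duration $\tau\sim\nu$. A termination probability $\beta\in(0,1]$ gives the geometric clock $\mathbb P(\tau>u)=(1-\beta)^u$, so every set $B\subseteq(0,1]$ is a menu.

**Semi-Markov decision process (SMDP)** The optimal value $V_{\mathcal N}$ is the unique solution of
$$V(s)=\sup_{\pi_o\in\Pi,\ \nu\in\mathcal N}\mathbb E_s\Big[-C+\sum_{u<\tau}\gamma^uR(S_u,\pi_o(S_u))+\gamma^\tau V(S_\tau)\Big].$$
The right side is a monotone contraction in $V$. Hence any *supersolution*, meaning a function that this operator does not increase, bounds $V_{\mathcal N}$ from above.

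## 2. Menu Loss in Option-Based SMDPs

We first define the loss. We then give two lemmas that remove the MDP from the problem.

### 2.1. Menu Loss

**Definition 2.1** (Menu loss). For fixed $\gamma$ and $C$, the loss of a menu is
$$\ell(\mathcal N)=\frac1{CH}\sup_{M,\Pi,s}\big(V_{(0,1]}(s)-V_{\mathcal N}(s)\big),$$
where the supremum is over finite MDPs, sets of intra-option policies, and states. We write $\ell^\star_{\rm fix}(m)$, $\ell^\star_{\rm geo}(m)$ and $\ell^\star_{\rm any}(m)$ for its infimum over menus of at most $m$ deterministic, geometric and arbitrary clocks, respectively.

Deliberating at every step costs $CH$. A menu loss of $0.01$ is thus worth one extra decision per hundred steps.

### 2.2. Reduction to Sequences

For a bounded real sequence $d=(d(u))_{u\ge0}$, put
$$F_t(\nu)=\mathbb E_{\tau\sim\nu}\sum_{u<\tau}\gamma^ud(t+u).$$
One should read $d(u)$ as the advantage, in units of $C$, of continuing a behavior at its $u$-th step. We index a geometric clock by its *node* $x=\gamma(1-\beta)\in[0,\gamma)$, so that $F_t(x)=\sum_{u\ge0}x^ud(t+u)$.

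**Definition 2.2** (Admissibility and gain). The sequence $d$ is *admissible* for $\mathcal N$ if $F_t(\nu)\le1$ for all $t\ge0$ and $\nu\in\mathcal N$. Its *gain* at $x$ is
$$\eta_d(x)=(1-x)(F_0(x)-1).$$

**Lemma 2.3** (Upper reduction). *Let $\bar\eta\ge0$. Suppose that $\eta_d(x)\le\bar\eta$ for every $x\in[0,\gamma)$ and every admissible $d$ satisfying $|F_t(\nu)|\le K$ for all $t$ and all clocks $\nu$. Then $\ell(\mathcal N)\le\bar\eta$.*

**Lemma 2.4** (Lower reduction). *Let $d$ be admissible and $T\ge1$. Suppose that $d(u)\in[-\frac12,\frac32]$ for $u<T$, that $d(T)=-k$ with $0\le k\le K/16$, and that $d(u)=0$ for $u>T$. Then every $x\in[0,\gamma)$ with $\eta_d(x)\ge0$ satisfies*
$$\ell(\mathcal N)\ge\frac{\eta_d(x)}{1+4kx^T}.$$

The first proof takes $d$ to be a sequence of Bellman residuals (see Appendix A). The second builds an MDP that rewards an action according to how long it has been repeated, with a risk of permanent failure after $T$ repetitions (see Appendix B). Because Lemma 2.3 uses only Bellman inequalities, the meta-policy needs neither randomization nor memory, even when our imitation schemes use both.

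## 3. Menus of Termination Probabilities

We now consider the option classes $\Pi\times B$ of Lefebvre & Durand (2026). Let $\psi(y)=y\log(1/y)$.

**Definition 3.1** (Price of a gap). A *gap* of $B$ is an open interval between consecutive nodes. The price of an interval $(a,b)$ is
$$\operatorname{price}(a,b)=\min\Big\{b-a,\ \frac{\Lambda(b-a)^2}{\psi(\bar x)}\Big\},\qquad \bar x=\max\Big\{\frac{a+b}2,\frac1K\Big\}.$$

**Theorem 3.2** (Loss of a given menu). *Let $B\subset(0,1]$ be finite with $1\in B$. Let $\mathcal P(B)$ be the maximum of $\gamma\min B$ and the prices of the gaps of $B$. Then*
$$\mathcal P(B)\ \ge\ \ell(B)\ \gtrsim\ \mathcal P(B).$$

The upper bound mixes the two neighbors of a missing node and corrects the mixture by re-selection (see Appendix C). The slower neighbor has too heavy a tail, and the environment can punish overruns that occur with probability as small as about $C/H$. The mixture must therefore lean toward the faster neighbor, which produces the factor $\Lambda$.

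In particular, the dyadic menu $\{1,\frac12,\frac14,\dots\}$ has loss $\Theta(1)$ however far it is continued. The uniform grid $\{1/m,\dots,1\}$ has loss $\Theta(1/m)$. We can do better by spacing the nodes so that all gaps have about the same price.

**Definition 3.3** ($\chi^2$ menu). Let $\Phi$ be the distribution function of $e^{-Z^2}$, with $Z$ standard normal. Set
$$B_m=\{1-\Phi^{-1}(j/m):0\le j<m\}.$$

Equivalently, the rates $-\log(1-\beta)$ are equally spaced quantiles of the $\chi^2_1$ law. For example, $B_5\approx\{0.06,\,0.24,\,0.51,\,0.81,\,1\}$.

**Corollary 3.4** (A universal menu). *For all $m$, $\gamma$ and $C$,*
$$\ell(B_m)\le\min\Big\{\frac2m,\frac{2\pi\Lambda}{m^2}\Big\},\qquad \ell^\star_{\rm geo}(m)\gtrsim\min\Big\{\frac1m,\frac{\Lambda}{m^2}\Big\}.$$

The result follows by pricing the gaps of $B_m$ (see Appendix D). One menu, chosen without knowing $\gamma$ or $C$, is always within a constant factor of the best geometric menu. For large $m$, its shape is forced.

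**Theorem 3.5** (Optimal constant and shape). *Let $H\to\infty$ and $m/\Lambda\to\infty$, with $C$ allowed to vary. Then*
$$\ell^\star_{\rm geo}(m)=\Big(\frac\pi4+o(1)\Big)\frac{\Lambda}{m^2}.$$
*For any sequence of geometric menus of size at most $m$ attaining this loss, the empirical distribution of $-\log(1-\beta)$ converges weakly to $\chi^2_1$.*

The proof sharpens the imitation by using one-step options late in a commitment (see Appendix E).

## 4. Menus of General Durations

The benchmark $V_{(0,1]}$ uses geometric clocks, but a menu that competes with it need not. We begin with the fixed lengths common in action repetition.

**Proposition 4.1** (Fixed lengths). *If $m\le H$, then $\frac1{1024m}\le\ell^\star_{\rm fix}(m)\le\frac1m$.*

The lengths $1,\dots,m$ attain the upper bound (see Appendix F). Clocks that lie between deterministic and memoryless are much more efficient than either.

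**Theorem 4.2** (Arbitrary clocks). *There are absolute constants $c_1,c_2>0$ such that, for $m\ge2$,*
$$e^{-c_1(\sqrt m+m/\log H)}\le\ell^\star_{\rm any}(m)\le2e^{-c_2(\sqrt m+m/\log H)}.$$

The upper bound uses negative binomial clocks: toss a coin of bias $2^{-j}$ at each step, and terminate at the $k$-th success. The lower bound is a dimension count (see Appendix G). As the target loss $\varepsilon$ tends to zero, $O(\log^2(1/\varepsilon))$ such clocks suffice, whereas of order $\sqrt{\Lambda/\varepsilon}$ termination probabilities are necessary.

**Theorem 4.3** (Optimal exponent). *If $H\to\infty$, $m/(\Lambda\log H)\to\infty$ and $m=H^{o(1)}$, then*
$$\ell^\star_{\rm any}(m)=\exp\Big(-\Big(\frac{\pi^2}2+o(1)\Big)\frac m{\log H}\Big).$$

The proof writes an exponential random variable as a product of two independent, identically distributed factors. One factor selects a clock from the menu, and the other determines when that clock terminates (see Appendix H).

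## 5. Related Work

**Deliberation cost** Our model and the idea of imitation by re-selection are due to Lefebvre & Durand (2026, Note 2.3 and Lemma 2.5). Their bound corresponds to the first-order price $b-a$, which cannot certify a loss below $\gamma/m$ for any set of $m$ termination probabilities. Theorem 3.2 shows when that price is tight and what replaces it otherwise.

**Action repetition and timeouts** Metelli et al. (2020) bound the loss from repeating actions a fixed number of times. Zhong & Ouyang (2026) find the leading cost of a short fixed holding time in jump control. Both compare with more frequent feedback, rather than choosing a menu under a decision cost. Brázdil et al. (2015) discretize timeouts in continuous-time Markov chains, using a mesh that depends on the instance.

**Approximation theory** Several of our tools are classical. Equalizing local errors is standard in quantization (Gray & Neuhoff, 1998). Mixing negative binomial clocks is a form of uniformization (Jensen, 1953). Geometrically spaced points and root-exponential rates go back to Newman (1964). Low-rank approximation at rates of the form $\exp(-cm/\log H)$ is known for Vandermonde and Cauchy matrices (Beckermann & Townsend, 2017), but it permits signed coefficients, whereas clocks and their weights must be nonnegative. Theorem 4.3 obtains nonnegativity by combining the convolution roots of the Gumbel law (see Berg, 2019) with the trapezoidal rule (Trefethen & Weideman, 2014).

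## 6. Conclusion

We studied the choice of durations offered to a meta-policy. The loss of a set of termination probabilities is governed by its longest duration and its most expensive gap (Theorem 3.2). Balancing the gaps leads to $\chi^2$-distributed rates (Corollary 3.4 and Theorem 3.5). Giving up memorylessness reduces the required menu size from polynomial to polylogarithmic in the accuracy (Theorems 4.2 and 4.3).

**Limitations and future work** Our results concern worst-case planning in a known model, and we report no experiments. The lower bounds containing $\Lambda$ use an irreversible failure, so more forgiving environments may favor other menus. We determine the exponent in Theorem 4.2 only up to constants outside the range of Theorem 4.3. State-dependent termination is outside our scope.

## A. Proof of Lemma 2.3

Write $V=V_{\mathcal N}$, so that $-CH\le V\le H$. Fix $s$ and $\pi_o$. Let $(S_u)$ be the uninterrupted trajectory of $\pi_o$ from $s$, with rewards $R_u=R(S_u,\pi_o(S_u))$. Define
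$$d(u)=C^{-1}\,\mathbb E[R_u+\gamma V(S_{u+1})-V(S_u)].$$
Telescoping gives, for every clock,
$$CF_t(\nu)=\mathbb E\Big[\sum_{u<\tau}\gamma^uR_{t+u}+\gamma^\tau V(S_{t+\tau})-V(S_t)\Big].$$
Thus $|F_t(\nu)|\le K$, and the Bellman equation at $S_t$ shows that $d$ is admissible.

The geometric clock with node $x$ satisfies
$$1-\mathbb E\gamma^\tau=\frac1{H(1-x)}.\tag{1}$$
Let $W=V+\bar\eta CH$. The backup of $W$ at $s$, under $\pi_o$ with this clock, exceeds $W(s)$ by
$$C(F_0(x)-1)-\frac{\bar\eta C}{1-x}\le0 .$$
So $W$ is a supersolution for the menu $(0,1]$. ∎

## B. Proof of Lemma 2.4

**The MDP.** There are two actions, and $\Pi$ consists of the two constant policies. The *live* states are the pairs $(i,u)$ with $i\in\{1,2\}$ and $1\le u\le T+1$. There are also two *failed* states $\dagger_1,\dagger_2$.

In state $(i,u)$, action $i$ has *age* $u$ and the other action has age $0$. An action $j$ of age $t$ pays $\frac14+Cd(t)$ if $t<T$, and $\frac14$ otherwise. It leads to $(j,\min\{t+1,T+1\})$, except that at age $T$ it leads to $\dagger_j$ with probability
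$$p=\frac{4Ck}{\gamma H}\le\frac{16k}K\le1 .$$
In state $\dagger_i$, action $j$ pays $C\mathbf 1\{j\ne i\}$ and leads to $\dagger_j$. All rewards lie in $[0,1]$.

**The menu's value.** Let $W=H/4$ on live states and $W=0$ on failed states. The one-step residual $R+\gamma\mathbb EW(S')-W(S)$ equals $Cd(t)$ for an action of age $t$. In a failed state it equals $C$ for a change of action and $0$ for a repetition.

Consequently, the backup of $W$ under an option started at age $t$ exceeds $W$ by $C(F_t(\nu)-1)$. In a failed state the backup equals $W$. By admissibility, $V_{\mathcal N}\le W$.

**The benchmark's value.** Consider the meta-policy that changes action at every decision and always uses the node $x$. Its value is $0$ on failed states. On live states it is $H/4+y$, where
$$y=C(F_0(x)-1)+zy,\qquad z=\mathbb E\gamma^\tau-p\,\mathbb E[\gamma^\tau\mathbf 1\{\tau>T\}]\ge\mathbb E\gamma^\tau-px^T.$$
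Using (1) and $Hp\le4k$, we obtain $y\ge CH\eta_d(x)/(1+4kx^T)$. ∎

## C. Proof of Theorem 3.2

The function $\psi$ is concave, increases on $(0,1/e]$, and satisfies $\psi(y)\le1-y$. By concavity, $\psi(y)/(1-y)$ is increasing.

### C.1. Upper bound

Let $d$ be as in Lemma 2.3. Its gain is nonpositive at nodes. Let $x$ lie in a gap $(a,b)$ of length $g$. For $w\in[0,1]$, put
$$\rho(t)=(x-a)x^{t-1}-wgb^{t-1}.$$
Summing geometric series gives $x^u=wb^u+(1-w)a^u+\sum_{t=1}^u\rho(t)a^{u-t}$. Multiply by $d(u)$, sum over $u$, and use $F_0(a),F_0(b)\le1$ to get
$$\eta_d(x)\le(1-x)\sum_{t\ge1}\rho(t)F_t(a).\tag{2}$$
Taking $w=0$ yields $\eta_d(x)\le x-a\le g$. This choice does not use $b$, so it also bounds the gain above the largest node by $\gamma\min B$.

Next take $w=\frac{x-a}g(x/b)^N$ for an integer $N\ge0$. Then
$$\rho(t)=(x-a)x^{t-1}\big[1-(x/b)^{N+1-t}\big].$$
For $t\le N$ we have $0\le\rho(t)\le(x-a)x^{t-1}N(b-x)/b$. The remaining terms are nonpositive and sum to
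$$-\frac{(x-a)(b-x)x^N}{(1-x)(1-b)}.$$
Since $-K\le F_t(a)\le1$, inequality (2) gives
$$\eta_d(x)\le\frac{g^2}4\Big(\frac Nb+\frac{Kb^N}{1-b}\Big).\tag{3}$$

It remains to show $\eta_d(x)\le\Lambda g^2/\psi(\bar x)$. There are three cases.

1. If $g>1-b$, then $\psi(\bar x)\le3g/2$, and the bound $\eta_d(x)\le g$ suffices.
2. If $b\le1/K$, then $\Lambda/\psi(\bar x)=K$. Use (3) with $N=0$.
3. Otherwise, let $\lambda=\log(1/b)\le\Lambda$ and $N=\lfloor\Lambda/\lambda\rfloor$. Then $Kb^{N+1}\le1$ and $1/(1-b)\le1+1/\lambda\le(\Lambda+1)/\lambda$. Also $\bar x\le b$ and $1-\bar x\le\frac32(1-b)$, so $\psi(\bar x)\le\frac32\psi(b)$. Hence
$$\eta_d(x)\le\frac{(2\Lambda+1)g^2}{4\psi(b)}\le\frac{\Lambda g^2}{\psi(\bar x)}.$$

The gain in each gap is therefore at most its price, and Lemma 2.3 applies.

### C.2. Lower bound

This part does not require $1\in B$. In a one-state MDP with zero rewards, (1) shows that always using node $x$ has value $-CH(1-x)$. Hence $\ell(B)\ge\gamma\min B$.

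**An admissible sequence.** Let $0<a<b\le\gamma$, with no node in $(a,b)$. Put $g=b-a$, and let $T\ge2$ be an integer with
$$\theta:=\frac{b/T+g}{1-b}\le\frac12 .$$
Set
$$\kappa=\frac{g(1-b^T)}{(1-b)(b^T-a^T)}.$$
We have $\kappa\ge1$, because $\sum_{i<T}b^i\ge\sum_{i<T}b^ia^{T-1-i}$. We also have $\kappa b^T\le\theta$, because $(b/a)^T\ge1+Tg/b$. Define
$$d(0)=1-a+\kappa a^T,\qquad d(u)=1-a\ \ (0<u<T),\qquad d(T)=1-\kappa,$$
and $d(u)=0$ for $u>T$. Then
$$F_0(y)-1=\frac{y-a}{1-y}(1-y^T)-\kappa(y^T-a^T),$$
which vanishes at $a$ and $b$. Since $F_0'(y)/y^{T-1}$ is strictly decreasing, $F_0$ first increases and then decreases. Thus $F_0\le1$ outside $(a,b)$.

For $1\le t\le T$,
$$F_t(y)=(1-a)\frac{1-y^{T-t}}{1-y}-(\kappa-1)y^{T-t}\le F_0(y),$$
and $F_t=0$ for $t>T$. So $d$ is admissible.

**Its gain.** At $x=(a+b)/2$, comparing derivatives on the two halves of $(a,b)$ gives
$$\frac{b^T-x^T}{x^T-a^T}\ge(b/x)^{T-1}\ge e^{2z},\qquad z:=\frac{(T-1)g}{4b}.$$
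It follows that $2(x^T-a^T)/(b^T-a^T)\le1-\tanh z$. Substituting, and using $1-x^T\ge1-b^T$, gives
$$\eta_d(x)\ge\frac g2(1-b^T)\Big(\tanh z-\frac g{2(1-b)}\Big).$$

The sequence $(1,0,0,\dots)$ is admissible with zero gain. Form its convex combination with $d$, putting weight $\alpha=\min\{1,Kb^T/(16\theta)\}$ on $d$. The result satisfies the hypotheses of Lemma 2.4, with $k=\alpha(\kappa-1)\le\alpha\theta b^{-T}$. Whenever the last factor below is nonnegative, we obtain
$$\ell(B)\ge\frac{\alpha(1-b^T)}{1+4\theta}\cdot\frac g2\Big(\tanh z-\frac g{2(1-b)}\Big).\tag{4}$$

**Choice of parameters.** Let $I\subset[0,\gamma]$ be any open interval without nodes. Let $b$ be its midpoint, and set
$$g=|I|/20,\quad a=b-g,\quad \lambda=\log(1/b),\quad \Lambda'=\Lambda+8,\quad T=2+\lfloor\Lambda'/(2\lambda)\rfloor.$$
Then $g\le\min\{b,1-b\}/10$ and
$$\frac b{(T-1)(1-b)}\le\frac2{\Lambda'}\le\frac15.$$
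These give $\theta\le\min\{\frac12,2b\}$ and $\frac g{2(1-b)}\le\frac25\min\{1,z\}$. Moreover $b^T\le\frac12$ and $\tanh z\ge\frac34\min\{1,z\}$. So (4) implies
$$\ell(B)\gtrsim\min\{1,Kb^{T-1}\}\cdot\min\{g,\ (T-1)g^2/b\}.$$

Write $\bar x=\max\{b,1/K\}$. If $\lambda\le\Lambda'/2$, then $Kb^{T-1}\ge e^{-8}$ and $(T-1)/b\ge\Lambda/(2\psi(\bar x))$. Otherwise $T=2$, and the right side equals $g^2/\bar x\ge\Lambda g^2/(2\psi(\bar x))$. In both cases,
$$\ell(B)\gtrsim\operatorname{price}(I).\tag{5}$$
Applying (5) to each gap finishes the proof. ∎

## D. Proof of Corollary 3.4

The density $\Phi'=(2\pi\psi)^{-1/2}$ is convex. Consider a cell between consecutive quantiles $\Phi^{-1}(j/m)$, with length $h$ and midpoint $q$. Its mass is $1/m\ge h\Phi'(q)$, so $h^2\le2\pi\psi(q)/m^2$. In particular, $h\le2/m$.

For the last cell, $\psi(q)\le h/2$, so $\min B_m=h\le\pi/m^2$. Every other cell gives a gap of length $g=\gamma h$ and midpoint $\gamma q$. Since $\psi(\gamma q)\ge\gamma\psi(q)$,
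$$\frac{g^2}{\psi(\gamma q)}\le\frac{2\pi}{m^2}.\tag{6}$$
As $\psi(\bar x)\ge\psi(\gamma q)$, Theorem 3.2 gives the upper bound.

Conversely, any $m$ nodes leave free an interval of length $1/(4m+4)$ in $[\frac14,\frac12]$. Apply (5) to that interval. ∎

## E. Proof of Theorem 3.5

**Upper bound.** Let $1\in B$ and let $d$ be as in Lemma 2.3, so that $-K\le d\le1$. Take $x$ in a gap $(a,b)$ of length $g$, with $a>0$, and fix integers $N,T\ge1$. Let $Y\in\{a,b\}$ be random, with
$$\mathbb P(Y=b)=\omega:=\frac{x^T-a^T}{b^T-a^T}.$$
Then $\mathbb EY^T=x^T$, so $\Delta:=x-\mathbb EY\ge0$. Hoeffding's lemma gives $\log\mathbb EY^T\le T\,\mathbb E\log Y+T^2\log^2(b/a)/8$. With Jensen's inequality, this implies
$$\Delta\le x\log\frac x{\mathbb EY}\le\frac{bTg^2}{8a^2}.$$

Use (2) with $w=\omega(x/b)^N$. For $t\le N$ we have $0\le\rho(t)\le x^{t-1}(\Delta+Ng^2/b)$. Expanding the other terms gives
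$$\sum_{t>N}\rho(t)F_t(a)=x^N\sum_{v\ge1}r(v)\,d(N+v),\qquad r(v)=x^v-\mathbb EY^v.$$
Jensen's inequality shows that $r(v)\le vx^{v-1}\Delta$ for all $v$, and that $r(v)\ge0$ for $v\le T$. For $v>T$, Taylor's theorem gives
$$-r(v)\le\mathbb EY^v-(\mathbb EY)^v\le v^2b^{v-2}g^2.$$
Therefore
$$\eta_d(x)\le\Delta\Big(1+\frac{b^N}{1-b}\Big)+\frac{Ng^2}b+Kg^2\sum_{v>T}v^2b^{v-2}.$$
Choose $N=\lceil\sqrt\Lambda\rceil$ and $T=\lceil(\Lambda+\sqrt\Lambda)/\log(1/b)\rceil$. For gaps in a fixed compact subset of $(0,1)$, the last term is $O(g^2\Lambda^2e^{-\sqrt\Lambda})$. Uniformly over such gaps, as $g\to0$ and $\Lambda\to\infty$,
$$\eta_d(x)\le(1+o(1))\frac{\Lambda g^2}{8\psi(b)}.\tag{7}$$

Fix a small $\varepsilon>0$. Start from $B_n$, and split each of its first and last $\lceil\varepsilon n\rceil$ quantile cells into three cells of equal mass. The resulting menu has at most $m$ elements for some $n\sim m/(1+4\varepsilon)$.

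On the split cells, Appendices C.1 and D bound the gain by $2\pi\Lambda/(9n^2)<\pi\Lambda/(4n^2)$. On the other cells, (6) and (7) bound it by $(1+o(1))\pi\Lambda/(4n^2)$. Apply Lemma 2.3 and let $\varepsilon\to0$.

**Lower bound and shape.** Consider menus of size at most $m$ with $\ell(B)=O(\Lambda/m^2)$. Fix a compact interval $J\subset(0,1)$, which eventually lies in $[0,\gamma]$. The $m_J$ nodes in $J$ cut it into at most $m_J+1$ intervals $(a,b)$. By (5), each has length $g=O(1/m)$, so $\Lambda g\to0$.

Apply (4) with $T=\lfloor\Lambda/\log(1/b)\rfloor$. Here $\theta$, $b^T$ and $z$ tend to zero uniformly, and $\alpha=1$ eventually. Hence
$$\ell(B)\ge(1-o(1))\frac{\Lambda g^2}{8\psi(b)}=(1-o(1))\frac{\pi\Lambda}4\big(\Phi(b)-\Phi(a)\big)^2 .$$
Taking square roots and summing over the intervals gives
$$\int_J\Phi'\le(1+o(1))(m_J+1)\sqrt{\frac{4\ell(B)}{\pi\Lambda}}.$$
Since $m_J\le m$, letting $J$ exhaust $(0,1)$ proves the lower bound.

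For menus attaining it, the same inequality gives $\liminf m_J/m\ge\int_J\Phi'$ for every $J$. The empirical distribution of the nodes thus converges to the law of $e^{-Z^2}$. As $\gamma\to1$, that of the rates converges to $\chi^2_1$. ∎

## F. Proof of Proposition 4.1

**Upper bound.** We prove a more general estimate for later use. Let $\sigma_k$ be the time of the $k$-th success of a coin with bias $p$, with $\sigma_0=0$. Suppose that the menu contains the laws of $\sigma_1,\dots,\sigma_n$.

For $\beta\le p$, let $Y$ be an independent geometric variable with parameter $\beta/p$. Then $\sigma_Y$ is geometric with parameter $\beta$. Split $\sum_{u<\sigma_Y}\gamma^ud(u)$ at the times $\sigma_{in}$. Given $Y>in$, the value of $Y$ and $\sigma_{in}$, the length of the next piece has a law on the menu. Admissibility therefore gives
$$F_0(x)\le\sum_{i\ge0}\mathbb P(Y>in)\,\mathbb E\gamma^{\sigma_{in}}=\frac1{1-\zeta^n},\qquad \zeta=\frac{\gamma(p-\beta)}{1-\gamma+\gamma p}.$$
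We have $(1-x)\zeta/(1-\zeta)=\gamma(p-\beta)$ and $1-\zeta^n\ge n\zeta^{n-1}(1-\zeta)$. Also $\zeta\le\frac12$ if $\beta\ge p/2$ or $p\le1/H$. Hence
$$\eta_d(x)\le\frac pn\ \text{ always},\qquad \eta_d(x)\le2^{1-n}\ \text{ if }\beta\ge\frac p2\text{ or }p\le\frac1H.\tag{8}$$
Taking $p=1$ and $n=m$ in (8) and applying Lemma 2.3 proves the upper bound.

**Lower bound.** Let $f(u)=\frac12$ if $u\in\{1,\dots,2m\}$ is not a length on the menu, and $f(u)=0$ otherwise. Put
$$d(u)=\mathbf 1\{u=0\}+\gamma f(u+1)-f(u).$$
Then $F_t(\nu)=\mathbf 1\{t=0\}+\mathbb E[\gamma^\tau f(t+\tau)]-f(t)$, so $d$ is admissible.

Take $\beta=1/(4m)$. Since $\gamma^H\ge\frac14$ and $m\le H$, we have $x^{2m}\ge\frac1{32}$. At least $m$ values of $f$ are nonzero, so
$$\eta_d(x)\ge\beta\cdot\frac m2\,\beta x^{2m}\ge\frac1{1024m}.$$
Apply Lemma 2.4 with $T=2m+1$ and $k=0$. ∎

## G. Proof of Theorem 4.2

**Upper bound.** Put
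$$n=\max\Big\{\big\lfloor\sqrt{m/2}\big\rfloor,\ \Big\lfloor\frac m{1+\lceil\log_2H\rceil}\Big\rfloor\Big\},\qquad J=\min\{n,\lceil\log_2H\rceil\}.$$
Use the clocks $\sigma_1,\dots,\sigma_n$ for each $p\in\{1,\frac12,\dots,2^{-J}\}$. There are $n(J+1)\le m$ of them.

Given $\beta$, choose the smallest available $p\ge\beta$. Then $\beta\ge p/2$, or $p\le1/H$, or $p=2^{-n}$. In each case (8) bounds the gain by $2^{1-n}$. Since $n\gtrsim\sqrt m+m/\log H$, Lemma 2.3 gives the claim.

**Lower bound.** Fix a menu of at most $m$ clocks and integers $A,N\ge1$. Define
$$u_0=AN,\qquad u_{i+1}=u_i+1+\lfloor u_i/N\rfloor,\qquad v_i=u_i+\tfrac12,\qquad U=u_m.$$
Then $v_{i+1}/v_i\ge1+1/N\ge e^{1/(N+1)}$, and
$$m+1\le U\le ANe^{(1+1/A)m/N}.$$

By counting dimensions, there are $c_0,\dots,c_m$ with $\sum_i|c_i|=\frac12$ and
$$\sum_ic_i\gamma^{u_i}\,\mathbb P_\nu(\tau>u_i)=0\qquad\text{for every }\nu\in\mathcal N .$$
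Both sequences $d(u)=\mathbf 1\{u=0\}\pm\sum_ic_i\mathbf 1\{u=u_i\}$ are admissible, since on the menu $F_0=1$ and $F_t\le\frac12$ for $t\ge1$. With $Q(y)=\sum_ic_iy^{u_i}$, Lemma 2.4 (with $k=0$) gives
$$\ell(\mathcal N)\ge(1-x)|Q(x)|\qquad\text{for all }x\in[0,\gamma).$$

Müntz's formula (Borwein & Erdélyi, 1995) states that the $L^2[0,1]$ distance from $y^{u_i}$ to the span of the other $y^{u_j}$ is
$$\frac1{\sqrt{2v_i}}\prod_{j\ne i}\frac{|v_i-v_j|}{v_i+v_j}.$$
The $j$-th factor is at least $\tanh\frac{|i-j|}{2(N+1)}$. Since $\int_0^\infty\log\coth t\,dt=\pi^2/8$, the product is at least $e^{-\pi^2(N+1)/2}$.

Apply this to $y\mapsto Q(ry)$, where $r=\gamma(1-\frac1{2U})$. One of its coefficients has absolute value at least $\gamma^U/(4U)$. Its supremum on $[0,1]$ is at least its $L^2$ norm, and $1-x\ge1/(2U)$ on $[0,r]$. Using $\sqrt{2v_i}\le2U$ and $\gamma^H\ge\frac14$, we get
$$\ell(\mathcal N)\ge\frac{4^{-U/H}\,e^{-\pi^2(N+1)/2}}{16\,U^3}.\tag{9}$$
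Take $A=1$ and $N=\lceil\sqrt m+2m/\log H\rceil$. Then $U\le N\min\{H,e^{2N}\}$, and (9) gives $\ell(\mathcal N)\ge e^{-O(N)}$. ∎

## H. Proof of Theorem 4.3

**Lower bound.** Fix $A$, and take $N=\lceil(1+2/A)m/\log H\rceil$ in (9). Then $U\le ANH^{(A+1)/(A+2)}$. Both $U/H$ and $\log U$ are $o(N)$, because $N/\log H\to\infty$. Hence $\log(1/\ell(\mathcal N))\le(\pi^2/2+o(1))N$. Let $A\to\infty$.

**The clocks.** Let $\mathcal E$ be a standard exponential variable. The Gumbel law is infinitely divisible (see Berg, 2019), so $\log\mathcal E$ has the law of $\xi+\xi'$ for some independent, identically distributed $\xi,\xi'$. The characteristic function of $\xi$ has modulus
$$|\Gamma(1+i\omega)|^{1/2}=\Big(\frac{\pi\omega}{\sinh\pi\omega}\Big)^{1/4}=O\big((1+|\omega|)e^{-\pi|\omega|/4}\big).$$
In particular, $\xi$ has a bounded continuous density $\varphi$. For a large integer $n$, put
$$h=\frac{\pi^2}{2n},\qquad \tau_j=\lceil e^{jh+\xi}\rceil\quad(j\in\mathbb Z).$$

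**The mixture.** Let $\beta\in[1/H,1)$ and $y=-\log(-\log(1-\beta))\le\log H$. Then $\lceil e^{y+\xi+\xi'}\rceil$ is geometric with parameter $\beta$. The density of $y+\xi+\xi'$ is $f_0(z)=(\varphi*\varphi)(z-y)$. Define
$$w_j=h\varphi(jh-y)\ge0,\qquad f(z)=\sum_jw_j\varphi(z-jh).$$

Let $G$ be integrable, with Fourier transform $\widehat G$ absolutely summable on $(2\pi/h)\mathbb Z$. Poisson summation gives, for almost every $y$,
$$\Big|h\sum_jG(jh-y)-\int G\Big|\le\sum_{k\ne0}|\widehat G(2\pi k/h)|.$$
Apply this to $G=\varphi$ and to $G(t)=\varphi(t)\varphi(r-t)$. In the second case, convolving the Fourier bounds gives $|\widehat G(\omega)|=O((1+|\omega|)^3e^{-\pi|\omega|/4})$, uniformly in $r$. Since $2\pi/h=4n/\pi$, Fubini's theorem shows that for almost every $y$,
$$\sum_jw_j=1+O(n^3e^{-n}),\qquad |f-f_0|=O(n^3e^{-n})\ \text{ almost everywhere}.$$
The window $[y-n,\,y+\log n]$ contains all but $2e^{-n}$ of the mass of $f_0$. By the two estimates, it contains all but $O(n^4e^{-n})$ of the mass of $f$, and $\int|f-f_0|=O(n^4e^{-n})$.

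**Truncation.** If $jh<-\log n$, then
$$\mathbb P(\tau_j\ne1)\le\mathbb P(\xi>\log n)\le\mathbb P(\mathcal E>n^2)^{1/2}=e^{-n^2/2}.$$
Replace these clocks by the one-step clock.

If $jh>\log H+2\log n$, then for large $n$ the variable $jh+\xi$ lies above the window with probability at least $\frac12$. These clocks therefore have total weight $O(n^4e^{-n})$. Discard them and normalize the weights.

The geometric clock is now within $O(n^4e^{-n})$, in total variation, of a mixture of at most $(\log H+3\log n)/h+2$ clocks that do not depend on $\beta$. Put these clocks on the menu. For $d$ as in Lemma 2.3, $F_0$ is linear in the clock, is at most $1$ on the menu, and has absolute value at most $K$ on every clock. Thus $\eta_d(x)\le O(Kn^4e^{-n})$. By continuity, this holds for all $\beta\in[1/H,1]$.

For $\beta<1/H$, add the $2n$ negative binomial clocks with $p=1/H$. By (8), the gain is then at most $2^{1-2n}$.

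Since $m=H^{o(1)}$, the whole menu has at most $m$ clocks for some $n=(1-o(1))\pi^2m/(2\log H)$. Finally, $\log K=o(n)$ by assumption, so Lemma 2.3 gives $\ell^\star_{\rm any}(m)\le e^{-(1-o(1))n}$. ∎
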